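# Constant-Factor Approximation and Hardness for Gaussian Variance Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to divide a variance budget among Gaussian variables so as to maximize a sum of expected maxima over given overlapping sets. The best known algorithms, due to Paes Leme, Stein, Teng and Worah, lose a logarithmic factor. We relate the task to ranking and selection and optimize the expected value of a random allocation. This gives polynomial-time ratios of 0.853 for independent variables and 0.707 for correlated ones. We prove that the ratios 0.957 and 0.836, respectively, are NP-hard. For independent variables with equal means and large sets, we reach 0.948, within one percent of the hardness bound. When variances have arbitrary costs and each set has an outside option, we determine the approximation threshold exactly: it is $\sqrt{2\pi}\int_0^\infty(1-e^{-(1-\Phi(x))})\,dx=0.869\ldots$

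## 1 Introduction

We are given $M$ Gaussian variables with fixed nonnegative means, together with a family of subsets of them. Each subset pays the largest of its variables. Extra variance raises the expected payment, but the total variance is limited. A good allocation has to balance two effects. Concentrating the budget produces large maxima in a few sets, while spreading it reaches more sets.

Problems of this form appear whenever one round of measurements informs many later choices. A platform may estimate the quality of its advertisers once and then pick the best eligible advertiser in each of many auctions. A laboratory may test materials once and then pick the best admissible material for each product. Under normal beliefs, the posterior mean of an alternative is a Gaussian variable whose variance is bought with measurements [13].

Paes Leme, Stein, Teng and Worah [12] formulated the problem for independent variables (GraphVarAlloc) and for correlated variables (CorrGraphVarAlloc). They gave approximation schemes for a single set. For general families they obtained the ratio $\Omega(1/\log M)$ by using one variance level at a time, and they gave no hardness result. To our knowledge, it has remained open whether either problem admits a constant ratio or an approximation scheme.

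The difficulty is familiar in ranking and selection, where the value of information need not be concave in the number of measurements [10]. Wang and Powell [14] view an allocation as a multi-set. They score a random allocation by its *prior-value*, the average value of the allocation when it is drawn independently of the observations. Assuming that the value of information is submodular, they derive a $1-1/e$ bound for the knowledge gradient policy. We take the term "prior-value" and the submodular viewpoint from their work. We avoid their assumption by treating the whole batch of measurements on an alternative as one item.

A neighboring subject is coverage. Once batches are the items, submodular maximization under a matroid and a knapsack constraint [6] gives $1-1/e-\varepsilon$ when each set has an outside option. Most of our work goes into passing that ratio. Barman, Fawzi and Fermé [4] found the optimal ratio for concave coverage problems. Their theorem covers the special case with an outside option, zero means, a single variance level and unit costs. Our analysis also follows the correlation gap method [1] and uses the concavity of Poisson rounding [7].

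Our results are listed below. Each algorithmic ratio holds up to an arbitrary fixed $\varepsilon>0$, and every ratio above the last column is NP-hard.

| Problem | Algorithm | Hardness |
|---|---|---|
| GraphVarAlloc | $(2+\sqrt2)/4=0.853\ldots$ | $0.956\ldots$ |
| GraphVarAlloc, equal means, large sets | $0.948\ldots$ | $0.956\ldots$ |
| CorrGraphVarAlloc | $1/\sqrt2=0.707\ldots$ | $\sqrt{2\pi}/3=0.835\ldots$ |
| General costs, outside option | $\alpha=0.869\ldots$ | $\alpha$ |

Both problems of [12] thus have constant ratios and, unless P = NP, no approximation scheme. We determine the exact constant only in the last row. As a by-product, correlation increases the expected maximum of Gaussians with nonnegative means by a factor of at most $\sqrt2$. This is sharp, and improves the factor $2e/(e-1)$ of [12].

Section 2 sets up the models and Section 3 gives the algorithm. Section 4 proves its guarantees. Section 5 treats equal means, and Section 6 proves the hardness results. The longer calculations are in the appendix.

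## 2 Variance Allocation Problems

There are $M$ alternatives with means $\mu_i\ge0$, and a list $\mathcal S$ of $m$ nonempty sets of alternatives. An *allocation* is a vector $\sigma\ge 0$ of standard deviations. With $g,g_1,g_2,\ldots$ independent standard normal variables, put
$$V_S(\sigma)=\mathbb E\max_{i\in S}(\mu_i+\sigma_ig_i),\qquad V_S^+(\sigma)=\mathbb E\max_{i\in S}(\mu_i+\sigma_ig_i)^+ .$$
The objectives are $V=\sum_{S\in\mathcal S}V_S$ and $V^+=\sum_{S\in\mathcal S}V_S^+$. In $V^+$, each set has an *outside option* of value zero. We consider three constraints.

- **GraphVarAlloc.** Maximize $V$ subject to $\sum_i\sigma_i^2=1$.
- **CorrGraphVarAlloc.** Maximize $\sum_S\mathbb E\max_{i\in S}X_i$ over $X\sim\mathcal N(\mu,\Sigma)$ with $\operatorname{tr}\Sigma=1$.
- **General costs.** Each alternative has an explicit finite list of standard deviations with nonnegative costs, including $0$ at cost $0$. Choose one entry from each list, at total cost at most $B$, to maximize $V$ or $V^+$.

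General costs include single-stage Bayesian ranking and selection with a measurement budget given in unary. If alternative $i$ has prior $\mathcal N(\mu_i,\tau_i^2)$ and noise variance $\sigma_W^2$, then $z$ measurements give its posterior mean the variance $\tau_i^4z/(\tau_i^2z+\sigma_W^2)$. The next lemma brings the linear budget into the same form.

**Lemma 2.1.** *For every covariance matrix $\Sigma$ of trace 1, there is a covariance matrix $\Sigma'$ of trace at most 1 whose diagonal entries are multiples of $\varepsilon/M$ and whose value is at least $1-\varepsilon$ times that of $\Sigma$. This holds with or without the outside option. If $\Sigma$ is diagonal, so is $\Sigma'$.*

*Proof.* For $c\in[0,1]$ we have $\mu_i+cZ_i\ge c(\mu_i+Z_i)$. Hence $(1-\varepsilon)\Sigma$ retains a fraction $\sqrt{1-\varepsilon}$ of the value. Round the variances up by adding independent centered noise. This adds at most $\varepsilon$ to the trace, and by Jensen's inequality it does not lower the value. ∎

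Unused variance can likewise be added anywhere without loss.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $Q=1-\Phi$. Write
$$I_d=\int_0^\infty Q(x)^d\,dx,\qquad E_d=\mathbb E\max_{i\le d}g_i,\qquad c_d=\frac{E_d}{E_d+I_d}.$$
To five decimals,
$$(I_1,I_2,I_3,I_4)=(0.39894,\,0.11685,\,0.04186,\,0.01638),\qquad (E_2,E_3,E_4)=(0.56419,\,0.84628,\,1.02938).$$
Thus $c_2>0.8$, $c_3>0.952$ and $c_4>0.984$. Since $I_d\le2^{1-d}I_1$, we also have $c_d\ge1-2^{-d}$ for $d\ge3$.

**Lemma 2.2.** *If $|S|\ge d\ge2$, then $c_dV_S^+\le V_S\le V_S^+$.*

*Proof.* Take $d$ members of $S$, say $1,\dots,d$, and let $\bar\sigma$ be their average standard deviation. Since the means are nonnegative, Hölder's inequality gives
$$V_S^+-V_S\le\int_0^\infty\prod_{i\le d}Q(x/\sigma_i)\,dx\le I_d\Big(\prod_{i\le d}\sigma_i\Big)^{1/d}\le I_d\bar\sigma .$$
The function $\mathbb E\max_{i\le d}\sigma_ig_i$ is convex and symmetric in $\sigma$, so $V_S\ge E_d\bar\sigma$. The two bounds give the claim. ∎

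For the objective $V$, a singleton set contributes a nonnegative constant, so we delete such sets. We also delete alternatives that lie in no set and entries that cost more than $B$. The optimum OPT is then at least a constant times every mean and every listed standard deviation.

All functions used by our algorithms are finite sums or explicit one-dimensional integrals. They can be evaluated, and the concave ones maximized over a polytope, to within $\delta\cdot\mathrm{OPT}$ in time polynomial in the input size and $1/\delta$. We absorb these errors into $\varepsilon$.

## 3 Prior-Value Maximization

**Definition 3.1.** A *design* $y=(y_i)$ consists of a probability distribution on each alternative's list. Its *prior-values* are
$$F_S(y)=\mathbb E\,V_S(\sigma),\qquad F_S^+(y)=\mathbb E\,V_S^+(\sigma),$$
where the $\sigma_i\sim y_i$ are independent. We write $F$ and $F^+$ for their sums over $S$. An allocation is identified with the design concentrated on it.

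This is the prior-value of [14] for a product distribution. It is not concave in $y$, so we maximize a *concave minorant*: a concave function $G$ with $G\le F$ for the objective $V$, or $G\le F^+$ for the objective $V^+$.

A *batch* is a pair $o=(i,s)$ with $s$ on the list of $i$. Attach independent variables $X_o\sim\mathcal N(\mu_i,s^2)$ to the batches. For a set $A$ of batches, put
$$f(A)=\sum_{S\in\mathcal S}\mathbb E\max\big(\{0\}\cup\{X_{(i,s)}:(i,s)\in A,\ i\in S\}\big).$$
Each maximum is monotone and submodular in $A$, so $f$ is too. An allocation is a set with one batch per alternative, and $f(\sigma)=V^+(\sigma)$.

Let $K=\lceil\varepsilon^{-3}\rceil$ and $k=\lceil K/\varepsilon\rceil$. If $M\le k$, we search exhaustively. Otherwise we run the following steps for every affordable set $H$ of $k$ batches on distinct alternatives, and keep the best result. Let $B'=B-\operatorname{cost}(H)$.

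1. Fix the batches of $H$. On the other alternatives, forbid each batch $o$ with $f(H\cup\{o\})-f(H)>f(H)/k$.
2. Maximize $G$ over the remaining designs of expected cost at most $B$, skipping $H$ if there are none. Draw $\sigma$ from the maximizer $y$.
3. Delete each batch of $\sigma\setminus H$ independently with probability $\varepsilon$. Also delete each batch of $\sigma\setminus H$ that costs more than $B'/K$. Call the remaining set $A$.
4. If $A$ is affordable, return it, with variance zero for the missing alternatives. Otherwise return the zero allocation.

The enumeration and deletion steps are adapted from Kulik, Shachnai and Tamir [11].

## 4 Approximation Analysis

Section 4.1 shows that the algorithm attains nearly the largest value of $G$ at an affordable allocation. Section 4.2 constructs minorants that are close to the objective at every allocation. Section 4.3 combines the two. The constants involved are $1/\sqrt2$,
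$$\gamma=\frac{2+\sqrt2}{4}\qquad\text{and}\qquad\alpha=\frac1{I_1}\int_0^\infty\big(1-e^{-Q(x)}\big)\,dx=0.869\ldots$$

### 4.1 The Reduction of Variance Allocation to Concave Maximization

**Proposition 4.1.** *Consider general costs with either objective, and let $G$ be a concave minorant. For every affordable allocation $\sigma^*$, the algorithm returns an affordable allocation of expected value at least $G(\sigma^*)-O(\varepsilon)\,\mathrm{OPT}$.*

*Proof.* Let $W\in\{V,V^+\}$ be the objective, and let $\mathrm{OPT}^+$ be the optimum of $V^+$. By Lemma 2.2, $W\le f\le\frac54W$ on allocations.

Order the batches of $\sigma^*$ greedily by their marginal gain in $f$, and let $H$ be the first $k$. By submodularity, Step 1 forbids no batch of $\sigma^*$. For this $H$ we therefore have $\mathbb E\,W(\sigma)\ge G(y)\ge G(\sigma^*)$.

Let $Z$ be the cost of $A\setminus H$. We claim that the returned value is at least
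$$W(\sigma)-f(\sigma)+f(A)\,\mathbf 1\{Z\le B'\}.\tag{1}$$
If $Z>B'$, then (1) is at most zero. If $Z\le B'$ and $W=V^+$, the claim follows from monotonicity of $f$. If $W=V$, note also that $V_S^+-V_S$ cannot increase when $\sigma$ is replaced by the output. Indeed, each set is either unchanged or now contains a nonnegative constant.

By submodularity, the random deletions lose at most $\varepsilon\,\mathbb Ef(\sigma)$ in expectation. The expected number of batches outside $H$ that cost more than $B'/K$ is at most $K$, and deleting one loses at most $f(H)/k$. Hence
$$\mathbb Ef(A)\ge(1-\varepsilon)\,\mathbb Ef(\sigma)-\varepsilon\,\mathrm{OPT}^+ .$$

If $B'=0$, then $Z=0$. Otherwise $Z/B'$ is a sum of independent terms in $[0,1/K]$, with mean at most $1-\varepsilon$ and variance at most $1/K$. When $Z>B'$, the set $A\setminus H$ splits into at most $3Z/B'$ groups of cost at most $B'$, so $f(A)\le(3Z/B')\,\mathrm{OPT}^+$. On this event $D=(Z-\mathbb EZ)/B'$ exceeds $\varepsilon$, and $Z/B'\le1+D\le2D^2/\varepsilon^2$. Therefore
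$$\mathbb E\big[f(A)\,\mathbf 1\{Z>B'\}\big]\le\frac{6}{K\varepsilon^2}\,\mathrm{OPT}^+\le6\varepsilon\,\mathrm{OPT}^+ .$$
The expectation of (1) is thus at least $(1-\frac54\varepsilon)G(\sigma^*)-7\varepsilon\,\mathrm{OPT}^+$. Finally, $G(\sigma^*)\le\mathrm{OPT}$ and $\mathrm{OPT}^+\le\frac54\mathrm{OPT}$. ∎

### 4.2 Concave Minorants of the Prior-Value

Fix a set $S=\{1,\dots,d\}$ and let $\mu_*$ be its largest mean. Under a design $y$, put
$$Y_i=\mu_i+\sigma_ig_i,\qquad q_i(x)=\mathbb P(Y_i>x),\qquad \Lambda(x)=\sum_{i\in S}q_i(x).$$
The functions $q_i$ and $\Lambda$ are linear in $y$, and
$$F_S^+(y)=\int_0^\infty\Big(1-\prod_i(1-q_i)\Big)dx .$$
We treat the ranges above and below $\mu_*$ separately.

Let $h_d(u)=1-(1-u/d)^d$ and $\alpha_d=I_1^{-1}\int_0^\infty h_d(Q(x))\,dx$. The function $h_d$ is concave on $[0,d]$ and is at least $1-e^{-u}$, so $\alpha_d\ge\alpha$. Also $\alpha_3=(I_1-I_2/3+I_3/27)/I_1>0.9$.

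**Lemma 4.2.** *For every design, $h_d(\Lambda)\le1-\prod_i(1-q_i)$. For every allocation,*
$$\int_{\mu_*}^\infty h_d(\Lambda)\,dx\ \ge\ \alpha_d\int_{\mu_*}^\infty\Big(1-\prod_i(1-q_i)\Big)dx .$$

*Proof.* The first claim is the AM–GM inequality. For the second, put $w_i=\prod_{j<i}(1-q_j)$, so that $1-\prod_i(1-q_i)=\sum_iq_iw_i$. From $1-\Lambda/d\le\prod_i(1-q_i/d)$ and $h_d(u)\le u$ we get
$$h_d(\Lambda)\ge1-\prod_i\big(1-h_d(q_i)\big)\ge\sum_ih_d(q_i)\,w_i .$$
So it suffices to prove $\int_{\mu_*}^\infty(h_d(q_i)-\alpha_dq_i)\,w_i\,dx\ge0$ for each $i$. This is trivial if $\sigma_i=0$.

Otherwise $q_i(x)=Q((x-\mu_i)/\sigma_i)$, and $h_d(q_i)-\alpha_dq_i$ has integral zero over $[\mu_i,\infty)$. Since $h_d(u)/u$ is nonincreasing, this function is first nonpositive and then nonnegative. Its integral against the nonnegative nondecreasing weight $w_i(x)\mathbf 1\{x\ge\mu_*\}$ is therefore nonnegative. ∎

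For $0\le x<\mu_*$, call $i$ *high* if $\mu_i>x$. Under every design, $p_i=1-q_i(x)$ lies in $[0,\frac12]$ if $i$ is high and in $[\frac12,1]$ otherwise. At least one alternative is high. On such a box, the product of the $p_i$ is nearly convex.

**Lemma 4.3.** *On this box there is an explicit convex Lipschitz function $J_x$ with*
$$J_x(p)\le\prod_ip_i\le0.1+0.9\,J_x(p).$$

The proof is in Appendix A.1.

**Proposition 4.4.** *The function*
$$G_S^+(y)=\int_0^{\mu_*}0.9\,\big(1-J_x(p)\big)\,dx+\int_{\mu_*}^\infty h_d(\Lambda)\,dx$$
*is a concave minorant of $F_S^+$. At every allocation, $G_S^+(\sigma)\ge\min(0.9,\alpha_d)\,V_S^+(\sigma)$.*

*Proof.* Both integrands are concave in $y$. By Lemma 4.3, the first lies between $0.9(1-\prod_ip_i)$ and $1-\prod_ip_i$. Lemma 4.2 handles the second. ∎

Without the outside option, pairs need their own minorant.

**Lemma 4.5.** *Let $S=\{1,2\}$, $\Delta=|\mu_1-\mu_2|$ and $b=\sqrt{2/\pi}$. Let $T,T'$ be independent draws from the equal mixture of the laws of $\sigma_1^2$ and $\sigma_2^2$. Then*
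$$G_S(y)=\tfrac12\Big(\mu_1+\mu_2+b\,\mathbb E\sqrt{\Delta^2+T+T'}\Big)$$
*is a concave minorant of $F_S$. At every allocation, $G_S(\sigma)\ge\gamma V_S(\sigma)$. Moreover, $G_S(\sigma)\ge\mathbb E\max(X_1,X_2)/\sqrt2$ for all jointly Gaussian $X_i\sim\mathcal N(\mu_i,\sigma_i^2)$.*

To compete with correlated variables on larger sets, we use the concave function
$$U_S(y)=\int_0^\infty\min(1,\Lambda(x))\,dx .$$
By the union bound, $\mathbb E\max_{i\in S}X_i\le U_S(\sigma)$ for every coupling of the variables $X_i\sim\mathcal N(\mu_i,\sigma_i^2)$.

**Lemma 4.6.** *If $|S|\ge3$, then $U_S/\sqrt2\le F_S$.*

Lemmas 4.5 and 4.6 are proved in Appendices A.2 and A.3.

### 4.3 Guarantees on the Approximation Ratio

**Theorem 4.7.** *For every fixed $\varepsilon>0$, there are randomized polynomial-time algorithms that always respect the budget and have the following expected ratios.*

1. *$\alpha-\varepsilon$ for $V^+$ under general costs.*
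2. *$\gamma-\varepsilon$ for $V$ under general costs, and hence for GraphVarAlloc.*
3. *$1/\sqrt2-\varepsilon$ for CorrGraphVarAlloc, using a diagonal covariance matrix.*

*Proof.* In each case we apply Proposition 4.1 to a sum of minorants, one per set, and rescale $\varepsilon$.

For part 1, use $G_S^+$ and note that $\min(0.9,\alpha_d)\ge\alpha$.

For part 2, use Lemma 4.5 for pairs, $c_3G_S^+$ for triples, and $c_4G_S^+$ for larger sets. The last two are minorants of $F_S$ by Lemma 2.2. At allocations they are at least $0.9c_3V_S$ and $\alpha c_4V_S$, and both coefficients exceed $0.855>\gamma$. Lemma 2.1 reduces GraphVarAlloc to this case, with cost $s^2$ for the standard deviation $s$.

For part 3, use the same lists and costs. Take Lemma 4.5 for pairs and $U_S/\sqrt2$ for larger sets. Apply Lemma 2.1 to an optimal covariance matrix, and put $\sigma_i^*=\sqrt{\Sigma'_{ii}}$. Then $G(\sigma^*)$ is at least $(1-\varepsilon)/\sqrt2$ times the correlated optimum. ∎

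At an allocation, Lemmas 4.5 and 4.6 give $\mathbb E\max_{i\in S}X_i\le\sqrt2\,V_S(\sigma)$ for jointly Gaussian $X$. For a single pair with zero means, the choice $X_2=-X_1$ is worth $\sqrt2$ times every diagonal covariance of the same trace. So this inequality is sharp, and part 3 is optimal among algorithms that return diagonal matrices.

## 5 Analysis of the Equal-Mean Case

Under the linear budget we can trade the probability of using an alternative against its variance. This permits a relaxation that is exact at allocations, so that all the loss falls on the budget. In this section the means are zero.

Let $\ell(x)=-\ln\Phi(x)$, with $\ell(x/0)=Q(x/0)=0$ for $x>0$. For a design $y$, put
$$P_i(x)=\exp\Big(-\sum_sy_i(s)\,\ell(x/s)\Big),\qquad R(y)=\sum_{S\in\mathcal S}\int_0^\infty\Big(1-\prod_{i\in S}P_i(x)\Big)dx .$$
The function $R$ is concave, and $R(\sigma)=V^+(\sigma)$ at allocations. We will round $y$ at the price of multiplying its variance by
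$$C=4\int_0^\infty x\,\ell(x)\,dx\approx1.1122 .$$
This yields the ratio $\beta=C^{-1/2}=0.948\ldots$

The first lemma says that $g^+$ is distributed as the maximum of zero and a Poisson family of centered Gaussians. It combines max-infinite divisibility [3] with the classical description of normal scale mixtures [2].

**Lemma 5.1.** *There is a measure $\kappa$ on $(0,\infty)$ such that $\ell(x)=\int Q(x/\xi)\,\kappa(d\xi)$ for $x\ge0$. It has mass $2\ln2$ and second moment $C$.*

*Proof.* The functions $\phi(\sqrt u)$ and $Q(\sqrt u)$ are completely monotone in $u$. The second is so because its derivative is $-\phi(\sqrt u)/(2\sqrt u)$. Hence $-\ell'=\phi\sum_{n\ge0}Q^n$ is completely monotone in $x^2$, and it tends to zero.

By Bernstein's theorem, a completely monotone function is the Laplace transform of a positive measure. Thus $-\ell'(x)=\int\xi^{-1}\phi(x/\xi)\,\kappa(d\xi)$ for some $\kappa$, and integration gives the representation. The mass follows from $x=0$, and the second moment from $\int_0^\infty xQ(x)\,dx=\frac14$. ∎

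**Lemma 5.2.** *For $a\in[0,1]$ and $z\ge0$,*
$$\int_z^\infty\Phi(x)^a\,\ell(x)\,dx\le\int_z^\infty2^{-a}\,\ell(2^{-a/2}x)\,dx .$$

The proof is in Appendix A.4.

**Proposition 5.3.** *For each $i$ there is a random standard deviation $\tilde s$ with $\mathbb E\tilde s^2=C\sum_sy_i(s)s^2$ such that*
$$\int_0^\infty w(x)\,\mathbb EQ(x/\tilde s)\,dx\ge\int_0^\infty w(x)\,\big(1-P_i(x)\big)\,dx$$
*for every bounded, nonnegative, nondecreasing $w$.*

*Proof.* Let $s(a)$, $0\le a\le1$, be the nonincreasing quantile function of $y_i$. The measure $2^{-a}da\otimes\kappa(d\xi)$ has mass $\frac1{2\ln2}\cdot2\ln2=1$. Draw $(a,\xi)$ from it and set
$$\tilde s=2^{a/2}s(a)\,\xi .$$
Then $\mathbb E\tilde s^2=C\int_0^1s(a)^2da$, and
$$\mathbb EQ(x/\tilde s)=\int_0^12^{-a}\,\ell\big(2^{-a/2}x/s(a)\big)\,da .$$
For $a'\le a$ we have $\ell(x/s(a'))\ge\ell(x/s(a))$. Therefore
$$1-P_i(x)=\int_0^1e^{-\int_0^a\ell(x/s(a'))\,da'}\,\ell\big(x/s(a)\big)\,da\le\int_0^1\Phi\big(x/s(a)\big)^a\,\ell\big(x/s(a)\big)\,da .$$
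Lemma 5.2, rescaled by $s(a)$, gives the claim for $w=\mathbf 1_{[z,\infty)}$. A general $w$ is a positive mixture of such indicators. ∎

**Theorem 5.4.** *Under the budget $\sum_i\sigma_i^2=1$, a deterministic algorithm achieves the ratio $\beta-\varepsilon$ for $V^+$ with zero means, in time polynomial in the input size and $1/\varepsilon$. For GraphVarAlloc with equal means and all sets of size at least $d\ge3$, it achieves $c_d\beta-\varepsilon\ge(1-2^{-d})\beta-\varepsilon$.*

*Proof.* Maximize $R$ over designs on the grid of Lemma 2.1 with expected total variance at most 1. The maximum $R^*$ is at least $1-\varepsilon$ times the optimum of $V^+$. Put $\theta=R^*/(2C)$ and $v_i=C\sum_sy_i(s)s^2$, and consider
$$\Psi=\sum_{S\in\mathcal S}\int_0^\infty\Big(1-\prod_{i\in S}P_i\Big)dx-\theta\sum_iv_i .$$
Initially $\Psi\ge R^*/2$. For $i=1,\dots,M$ in turn, replace $(P_i,v_i)$ by $(1-Q(\cdot/\sigma_i),\sigma_i^2)$, choosing $\sigma_i$ to maximize $\Psi$.

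As a function of $P_i$, the first term of $\Psi$ is a constant plus $\int w\,(1-P_i)$, where $w=\sum_{S\ni i}\prod_{j\in S\setminus\{i\}}P_j$ is nondecreasing. By Proposition 5.3, the random choice $\sigma_i=\tilde s$ does not lower $\Psi$ in expectation. So the best choice does not lower it either. At the end,
$$V^+(\sigma)\ge\frac{R^*}2+\frac{R^*\|\sigma\|_2^2}{2C}\ge\beta R^*\|\sigma\|_2 .$$
In particular $\sigma\ne0$. Since $V^+$ is homogeneous, $\sigma/\|\sigma\|_2$ has value at least $\beta R^*$.

It remains to check the running time. Equal variances show that $R^*\ge(1-\varepsilon)mI_1/\sqrt M$. The first term of $\Psi$ is $m$-Lipschitz in $\sigma_i$, so the best $\sigma_i$ is at most $m/\theta=O(\sqrt M)$. A grid of polynomial size therefore solves each step to within $\varepsilon R^*/M$.

For GraphVarAlloc, subtract the common mean and apply Lemma 2.2. Adding the mean back only improves the ratio. ∎

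## 6 Computational Hardness

We use the following form of Feige's theorem [8], due to Feige, Lovász and Tetali [9]. Cardinal and Dumeunier [5] apply it to a related family of covering objectives.

**Theorem 6.1 ([9]).** *Fix $c,\eta>0$. Consider a family of subsets covering $m$ points, each subset of size $m/t$, where $t$ may be assumed larger than any given constant. It is NP-hard to distinguish the following cases.*

- *Yes: some $t$ subsets partition the points.*
- *No: for every $k\le ct$, any $k$ subsets cover at most $(1-(1-1/t)^k+\eta)m$ points.*

Taking $c$ and $t$ large and renaming $\eta$, we may assume in the No case that any $k$ subsets, for every $k$, cover a fraction of the points that is at most
$$\min\big(k/t,\ 1-e^{-k/t}+\eta\big).\tag{2}$$

Fix $d\ge5$. Create $d$ alternatives of mean zero, called *copies*, for each subset. For each point, create a set $S$ consisting of all copies of the subsets that contain it.

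**Lemma 6.2.** *In the No case, let $X$ be any centered Gaussian vector with standard deviations $\sigma_i$, and put $\lambda(x)=t^{-1}\sum_iQ(x/\sigma_i)$. Then*
$$\frac1m\sum_S\mathbb E\max_{i\in S}X_i^+\le\int_0^\infty\min\big(\lambda(x),\ 1-e^{-\lambda(x)}+\eta\big)\,dx .$$

*Proof.* The sets whose maximum exceeds $x$ correspond to the points covered by the random collection $\{i:X_i>x\}$. This collection has expected size $t\lambda(x)$, and (2) is nondecreasing and concave in $k$. Apply Jensen's inequality and integrate over $x$. ∎

**Theorem 6.3.** *For every $\varepsilon>0$, it is NP-hard to approximate the optimal value within the following ratios.*

1. *$\alpha+\varepsilon$ under general costs.*
2. *$1/(E_4+I_4)+\varepsilon$ for GraphVarAlloc, where $1/(E_4+I_4)=0.956\ldots$*
3. *$\sqrt{2\pi}/3+\varepsilon$ for CorrGraphVarAlloc.*

*Each statement holds with or without the outside option, with zero means, and with all sets larger than any fixed constant.*

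*Proof.* We bound the Yes value without the outside option and the No value with it.

For part 1, give each alternative the entries $0$ and $1$, at costs $0$ and $1$, and let $B=t$. In the Yes case, buying one copy of each subset of the partition gives $mI_1$. In the No case $\lambda\le Q$. By Lemma 6.2 and dominated convergence, the value is at most $m(\alpha I_1+o(1))$ as $\eta\to0$.

For parts 2 and 3, rescale the total variance to $t$. Then $\int_0^\infty x\lambda(x)\,dx=\frac14$. For $0<x\le1$ and $u\ge0$, maximizing over $u$ shows that
$$1-e^{-u}\le xu+(1-x+x\ln x).$$
The last term has integral $\frac14$ over $(0,1]$. For $x\ge1$ we use $\lambda\le x\lambda$. By Lemma 6.2, the value in the No case is at most $m(\frac12+\eta)$, whatever the correlations.

In the Yes case of part 2, give variance $\frac14$ to four copies of each subset of the partition. Every set also contains a copy of variance zero, so the value is $m(E_4+I_4)/2$.

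In the Yes case of part 3, give three copies of each such subset variance $\frac13$ and pairwise correlation $-\frac12$. These are distributed as $(g_j-\bar g)/\sqrt2$ for $j=1,2,3$, where $\bar g$ is the average of $g_1,g_2,g_3$. The value is $mE_3/\sqrt2=3m/(2\sqrt{2\pi})$. Dividing the No value by the Yes values gives the stated ratios. ∎

Part 1 also applies to ranking and selection with $\mathcal N(0,1)$ priors, $t$ measurements and a small constant noise variance. At most $t$ alternatives can then have $\sigma_i>0$, each has $\sigma_i\le1$, and one measurement gives $\sigma_i$ close to 1.

## 7 Conclusion

Optimizing the prior-value of a random allocation handles all variance scales at once, and this removes the logarithmic loss in variance allocation. Both problems of [12] admit constant ratios, and neither admits an approximation scheme unless P = NP. With general costs and an outside option, Theorems 4.7 and 6.3 show that $\alpha$ is the exact threshold for randomized polynomial time, unless NP ⊆ BPP. Under the linear budget, the best ratio lies in $[0.853,0.957]$ for independent variables and in $[0.707,0.836]$ for correlated ones. Finding these two constants remains open.

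## A Proofs

### A.1 Proof of Lemma 4.3

*At least two high alternatives.* Say 1 and 2 are high. Put $u_i=1-2p_i$ for $i\le2$, $u_i=1-p_i$ for $i>2$, and $L=\sum_iu_i$. Each $u_i$ lies in $[0,1]$, and $\prod_ip_i=\frac14\prod_i(1-u_i)$. Take $J_x=\frac14(1-L)^+$, which is convex and at most $\prod_ip_i$. Then
$$\prod_ip_i-0.9J_x\le\tfrac14\big(e^{-L}-0.9(1-L)^+\big)\le\frac1{4e}<0.1 .$$
The second inequality holds because the bracket is convex on $[0,1]$ and decreasing afterwards.

*One high alternative.* Say it is 1. Put $a=p_1\le\frac12$ and $L=\sum_{i\ge2}q_i$. Let $\omega$ be the piecewise linear interpolation of $2^{-k}$ at the integers $k\ge0$. It is convex and decreasing. Take $J_x=a\,\omega(L/a)$, with $J_x=0$ when $a=0$. This is a supremum of linear functions of $(a,L)$ with bounded coefficients, so it is convex and Lipschitz.

Let $N$ be a sum of independent Bernoulli variables with means $2q_i$, $i\ge2$. For $a>0$,
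$$\prod_{i\ge2}p_i=\mathbb E\,2^{-N}\ge\omega(2L)\ge\omega(L/a),$$
so $J_x\le\prod_ip_i$.

It remains to show $ae^{-L}-0.9a\,\omega(L/a)\le0.1$. For fixed $a$, the left side is convex in $L$ between consecutive multiples of $a$. So it is enough to check, for integers $k\ge0$, that
$$a\big(e^{-ka}-0.9\cdot2^{-k}\big)\le0.1 .$$
For $k=0$ this is clear. For $k\ge4$, the left side is at most $1/(ek)<0.1$. For $k=1,2,3$, put $u=ka\in[0,\frac32]$. The function $u(e^{-u}-0.9\cdot2^{-k})$ is concave on this interval. Its tangents at $u=0.36,\ 0.6,\ 0.76$ bound it there by $0.091,\ 0.198,\ 0.271$, respectively. Each bound is less than $0.1k$. ∎

### A.2 Proof of Lemma 4.5

If $X_1,X_2$ are jointly Gaussian and their difference has variance $v$, then
$$2\,\mathbb E\max(X_1,X_2)=\mu_1+\mu_2+\mathbb E|\Delta+\sqrt v\,g| .$$
We first show that
$$b\sqrt{\Delta^2+v}\le\mathbb E|\Delta+\sqrt v\,g|\le\sqrt{\Delta^2+b^2v}.\tag{3}$$
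We may assume $v>0$. The function $u\mapsto\mathbb E|\sqrt u+\sqrt v\,g|$ has the decreasing derivative $(2\Phi(\sqrt{u/v})-1)/(2\sqrt u)$, so it is concave. Jensen's inequality with $u=\Delta^2g_1^2$ gives the lower bound. For the upper bound, apply Jensen's inequality to $|(\Delta/b)g_1+\sqrt v\,g|$, conditionally on $g$ and the sign of $g_1$.

*Minorant.* Put $\mathcal L_i(u)=\mathbb Ee^{-u\sigma_i^2}$. The identity $\sqrt v=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-uv})u^{-3/2}du$ gives
$$\mathbb E\sqrt{\Delta^2+T+T'}=\frac1{2\sqrt\pi}\int_0^\infty\Big(1-e^{-u\Delta^2}\Big(\frac{\mathcal L_1+\mathcal L_2}2\Big)^2\Big)u^{-3/2}\,du .$$
This is concave in $y$. Replacing the square by the smaller quantity $\mathcal L_1\mathcal L_2$ gives $\mathbb E\sqrt{\Delta^2+\sigma_1^2+\sigma_2^2}$. With (3), we obtain $G_S\le F_S$.

*Independent comparison.* Fix an allocation. Put $v=\sigma_1^2+\sigma_2^2$ and $\chi(u)=\sqrt{\Delta^2+u}-\Delta$. The function $\chi$ vanishes at zero, is concave in $u$, and is convex in $\sqrt u$. Hence
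$$\chi(2\sigma_1^2)+\chi(2\sigma_2^2)\ge\chi(2v)\ge\sqrt2\,\chi(v).$$
The sum $T+T'$ equals $2\sigma_1^2$, $2\sigma_2^2$ and $v$ with probabilities $\frac14,\frac14,\frac12$. Therefore
$$2G_S\ge\mu_1+\mu_2+b\Delta+b\gamma\chi(v).$$
By (3) and the triangle inequality,
$$2V_S\le\mu_1+\mu_2+b\sqrt{\Delta^2+v}+(1-b)\Delta=\mu_1+\mu_2+\Delta+b\chi(v).$$
Since $\mu_1+\mu_2\ge\Delta$, we conclude that
$$2(G_S-\gamma V_S)\ge(1+b-2\gamma)\Delta=(b-1/\sqrt2)\Delta\ge0 .$$

*Correlated comparison.* Put $s=\sigma_1+\sigma_2$. The difference $X_1-X_2$ has variance at most $s^2$. From $\sqrt{T+T'}\ge(\sqrt T+\sqrt{T'})/\sqrt2$ we get $\mathbb E\sqrt{T+T'}\ge s/\sqrt2$. Convexity of $u\mapsto\sqrt{\Delta^2+u^2}$ and $b^2\ge\frac12$ now give
$$b\,\mathbb E\sqrt{\Delta^2+T+T'}\ge b\sqrt{\Delta^2+s^2/2}\ge\frac1{\sqrt2}\sqrt{\Delta^2+b^2s^2}.$$
The claim follows from (3) and $\mu_1+\mu_2\ge0$. ∎

### A.3 Proof of Lemma 4.6

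We use two elementary facts.

*Fact 1.* Let $\lambda$ be convex, nonincreasing and integrable on $(x_0,\infty)$, with values in $[0,u_0]$. Let $\psi$ be Lipschitz, with $\psi(0)=0$ and $\int_0^u\psi\ge0$ for all $u\le u_0$. Then $\int_{x_0}^\infty\psi(\lambda(x))\,dx\ge0$.

To see this, substitute $u=\lambda(x)$. By convexity, the weight $|dx/du|$ is nonincreasing in $u$. It is therefore a positive mixture of indicators of intervals $(0,u]$.

*Fact 2.* For $r\in[0,\frac12]^k$ with $k\ge2$, put $L=\sum_ir_i$ and $\nu(r)=1-\prod_i(1-r_i)-\prod_ir_i$. Then $\nu$ is nondecreasing in each coordinate, and $\nu\ge L-L^2/2$. If $k\ge3$, then also $\nu\ge1-e^{-\min(L,1.3)}$.

Monotonicity follows from $1-r_i\ge r_i$. For $k=2$ we have $\nu=L-2r_1r_2\ge L-L^2/2$.

For $k=3$ we have $\nu=L-\sum_{i<j}r_ir_j\ge L-L^2/3$, and this bound increases on $[0,\frac32]$. The difference $L-L^2/3-(1-e^{-L})$ vanishes with its derivative at zero and has second derivative $e^{-L}-\frac23$. So it rises and then falls. It is positive at $1.3$, and hence nonnegative on $[0,1.3]$.

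For $k\ge4$ we show $\nu\ge1-e^{-L}$, which is equivalent to
$$\prod_i(1-r_i)e^{r_i}+\prod_ir_ie^{r_i}\le1 .$$
All factors lie in $[0,1]$, so we may keep only four indices. By Hölder's inequality, it suffices that $e^{4u}((1-u)^4+u^4)\le1$ on $[0,\frac12]$. The derivative of this function has the sign of $u^2(1+u)-(1-u)^3$, which is increasing. So the maximum is at an endpoint, where the values are $1$ and $e^2/8<1$.

We now prove the lemma. Write
$$F_S=\int_0^\infty A(x)\,dx,\qquad A(x)=1-\prod_i(1-q_i(x))-\prod_i\mathbb P(Y_i<-x).$$
Each $Y_i$ is symmetric about $\mu_i\ge0$, so $\mathbb P(Y_i<-x)\le r_i:=\min(q_i(x),\frac12)$. Split $U_S=U_-+U_+$ into the integrals below and above $\mu_*$.

*Above $\mu_*$.* Here $q_i\le\frac12$ and $\Lambda$ is convex in $x$. Fact 2 gives $A\ge1-e^{-\min(\Lambda,1.3)}$. Let
$$\psi(u)=1-e^{-\min(u,1.3)}-0.714\min(u,1).$$
This function is concave on $[0,1]$ and nondecreasing afterwards. It is positive, then negative, then positive, with its last zero at $u_1=-\ln0.286>1.251$. We have $\int_0^{u_1}\psi=0.286u_1-0.357>0$, so all its partial integrals are nonnegative. Fact 1 gives
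$$\int_{\mu_*}^\infty A\,dx\ge0.714\,U_+ .\tag{4}$$

*Below $\mu_*$.* Say $\mu_1=\mu_*$. Put $a=a(x)=1-q_1(x)\le\frac12$ and $L=\min(a,\sum_{i\ge2}q_i)$. Then $\min(1,\Lambda)=1-a+L$ and $L\le\sum_{i\ge2}r_i$. Since $\mathbb P(Y_1<-x)\le a$, Fact 2 gives
$$A\ge1-a+a\,\nu(r_2,\dots,r_d)\ge1-a+a(L-L^2/2).$$
The last expression minus $(1-a+L)/\sqrt2$ decreases in $L$. Taking $L=a$, we get
$$A-\frac{\min(1,\Lambda)}{\sqrt2}\ge1-\frac1{\sqrt2}-\Big(a-a^2+\frac{a^3}2\Big)\ge-0.42\,(a-0.44)^+ .$$
For the last step, the cubic is increasing, is below $1-1/\sqrt2$ at $0.44$, and has derivative below $0.42$ on $[0.44,0.5]$.

By symmetry, $a(\mu_*-z)=q_1(\mu_*+z)$ for $z>0$. Apply Fact 1 to $q_1$ on $(\mu_*,\infty)$ with $\psi(u)=0.0144u-(u-0.44)^+$. Its partial integrals are nonnegative because $0.12u\ge u-0.44$ for $u\le\frac12$. This gives
$$\int_0^{\mu_*}(a-0.44)^+dx\le0.0144\int_{\mu_*}^\infty q_1\,dx\le0.0144\,U_+ .$$
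Together with (4),
$$F_S\ge\frac{U_-}{\sqrt2}+(0.714-0.42\cdot0.0144)\,U_+\ge\frac{U_S}{\sqrt2}.\qquad∎$$

### A.4 Proof of Lemma 5.2

Put $r=\phi/\Phi=-\ell'$. Then $r'=-r(x+r)$, and $(x+r)'=\operatorname{Var}(g\mid g<x)>0$. So $r$ is decreasing and log-concave. Tail integrals of log-concave functions are log-concave. Hence $\ell$ and $\bar\ell(z)=\int_z^\infty\ell$ are log-concave, and $\rho=r/\ell$ is nondecreasing.

The left side of the lemma is log-convex in $a$, by Hölder's inequality. The right side equals $2^{-a/2}\bar\ell(2^{-a/2}z)$. It is log-concave in $a$, because $\ln\bar\ell$ is concave and decreasing while $2^{-a/2}z$ is convex in $a$. The two sides agree at $a=0$, so it suffices to treat $a=1$.

Let $D(x)=\frac12\ell(x/\sqrt2)-\Phi(x)\ell(x)$. We must show $\int_z^\infty D\ge0$. The series $\ell=\sum_{n\ge1}Q^n/n$ and $\Phi\ell=Q-\sum_{n\ge2}Q^n/(n(n-1))$ give
$$\int_0^\infty D\ge\frac{I_1+I_2/2+I_3/3+I_4/4}{\sqrt2}-\Big(I_1-\frac{I_2}2-\frac{I_3}6\Big)>0.336-0.334>0 .$$
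It is therefore enough to show that $D$ stays positive once it becomes positive. The sign of $D$ is that of
$$L(x)=\ln\ell(x/\sqrt2)-\ln\ell(x)+\ell(x)-\ln2,$$
and $L(0)=0$. We use the values
$$r(0)>0.797,\quad r(0.5)>0.509,\quad r(0.7)>0.411,\quad \rho(0.5)<1.381,\quad \ell(0.7)<0.278 .$$

For $x\ge0.7$,
$$L'(x)=\rho(x)-\frac{\rho(x/\sqrt2)}{\sqrt2}-r(x)\ge\rho(x)\Big(1-\frac1{\sqrt2}-\ell(x)\Big)>0 .$$
For $0\le x\le0.7$, consider
$$L''(x)=\rho'(x)-\tfrac12\rho'(x/\sqrt2)+r(x)\big(x+r(x)\big).$$
The first term is nonnegative. For $u=x/\sqrt2<0.5$,
$$\rho'(u)=\rho(u)\big(\rho(u)-u-r(u)\big)\le1.381\,(1.381-0.797)<0.807 .$$
The last term of $L''$ is at least $r(0.5)\,r(0)>0.405$ on $[0,0.5]$, and at least $r(0.7)\,(0.5+r(0.5))>0.414$ on $[0.5,0.7]$. Thus $L''>0$ on $[0,0.7]$.

So $L$ starts at zero, is convex up to $0.7$, and increases afterwards. Once positive, it stays positive. ∎
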